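\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Flocking at Weak Coupling in Asymmetric Networks\\ of Cucker--Smale Type with Internal Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Cucker--Smale networks with asymmetric weights in which every velocity also obeys a common internal law. The flocking criterion of Somarakis, Paraskevas, Baras and Motee requires all-to-all coupling that exceeds a logarithmic norm of this law, and an integral condition on the decay of the weights. For laws with a compact convex invariant region, we extend the criterion to directed networks with a guaranteed linear consensus rate and enlarge it by a term governed by the upper Lyapunov exponent. Our principal results concern laws with a hyperbolic attracting limit cycle. The initial velocities lie in a compact part of its basin, and their spread is below a bound that is independent of the number of agents, the weights and the positions. In this setting the threshold on the coupling strength is zero. If the weights are also cut-balanced, the integral condition disappears as well: flocking is exponential from all initial positions and for every positive kernel, however fast it decays. A three-agent construction shows that without cut-balance the integral condition is optimal up to a constant factor.
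\end{abstract}

\section{INTRODUCTION}
Much of the theory of cooperative networks grows out of the linear protocol
\begin{equation}\label{eq:linear}
\dot u_i=\sum_{j=1}^n w_{ij}(t)(u_j-u_i),\qquad i=1,\dots,n,
\end{equation}
in which each agent moves toward the others at nonnegative rates. Cucker and Smale \cite{CS} applied it to velocities $v_i$ and let the rates decay with the distances between the positions $x_i$. Agents that disagree then drift apart, which weakens the force that would make them agree.

Write $S(y)=\max_{i,j}|y_i-y_j|$. We say that a solution \emph{flocks exponentially} if it exists for all future times, $S(x(t))$ is bounded and $S(v(t))$ decays exponentially. If all rates are at least $\psi(S(x))$ for a nonincreasing kernel $\psi$, this happens whenever $S(v^0)<\int_{S(x^0)}^\infty n\psi$ \cite{HL,MT}. Some condition on the tail of $\psi$ is unavoidable. With an integrable kernel, two agents that move away from each other escape if they start far enough apart; see, e.g., \cite{DS}.

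\subsection{Alignment Protocols with Internal Dynamics}
Somarakis, Paraskevas, Baras and Motee \cite{SPBM} gave every agent an internal law $g$:
\begin{equation}\label{eq:model}
\begin{split}
&\dot x_i=v_i,\qquad \dot v_i=g(t,v_i)+\sum_j w_{ij}(t,x)(v_j-v_i),\\
&x_i(t_0)=x_i^0\in\mathbb R^r,\qquad v_i(t_0)=v_i^0\in\mathbb R^r .
\end{split}
\end{equation}
We quote their synchronization theorem in its invariant-region form, which can be checked in advance, and merge its two conditions into one.

\begin{thm}[\cite{SPBM}]\label{thm:old}
Use the maximum norm on $\mathbb R^r$. Let $U$ be compact, convex and forward invariant for $\dot z=g(t,z)$, and let $K_1$ be the supremum, over all $t$ and $z\in U$, of the logarithmic norm of the Jacobian $Dg(t,z)$. Suppose that the weights are bounded and that $w_{ij}\ge\psi(S(x))$ for all $i\ne j$. If all $v_i^0$ lie in $U$ and
\begin{equation}\label{eq:old}
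S(v^0)<\int_{S(x^0)}^\infty\big(n\psi(\rho)-K_1\big)_+\,d\rho,
\end{equation}
then the solution of \eqref{eq:model} flocks exponentially.
\end{thm}

The theorem makes three demands: a complete graph, a coupling strength above $K_1$, and a large enough integral. A remark in \cite{SPBM} relaxes the first to graphs in which any two agents share a neighbor. Sparser graphs, and sharper conditions drawn from the geometry of $g$, are left open there.

\subsection{Our Contributions}
We replace the complete graph by the hypothesis that \eqref{eq:linear} contracts at some rate $\lambda(\rho)$ while the position spread is at most $\rho$. For the complete graph, $\lambda=n\psi$.

Theorem \ref{thm:convex} treats laws with a compact convex invariant region and a Jacobian that is regular uniformly in time. For the complete graph it covers all data satisfying \eqref{eq:old}. It also adds to the right-hand side a term in which $K_1$ is replaced by any number above the upper Lyapunov exponent of $g$.

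The other theorems concern an autonomous $C^3$ law with a hyperbolic attracting limit cycle, for which $K_1>0$ in every norm. They require initial velocities in a compact part of the basin, with $S(v^0)\le\delta$. The number $\delta$ does not depend on $n$, the weights or the positions.
\begin{itemize}
\item The threshold $K_1$ can be replaced by $0$: the condition $CS(v^0)<\int_{S(x^0)}^\infty\lambda$ suffices (Theorem \ref{thm:cycle}).
\item For cut-balanced weights no integral condition is needed, and it suffices that $\lambda$ be positive (Theorem \ref{thm:tailfree}). This covers the Cucker--Smale and Motsch--Tadmor weights with every decay exponent. The corresponding statement is false for $g=0$.
\item For general asymmetric weights the integral condition is optimal up to a constant factor, already for three agents (Theorem \ref{thm:sharp}).
\end{itemize}
Some restriction on the velocities is necessary. For the Stuart--Landau law with positive cut-balanced weights, we show that an open half-plane suffices and a closed one does not. The collision-avoidance model of \cite{SPBM} is not considered here.

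\subsection{Literature Review}
For $g=0$, flocking on directed or switching graphs is studied in \cite{DQ,CD,Cotil,CCP}, under conditions that tie the initial data to the decay of the kernel. Like us, Cotil \cite{Cotil} works with the Markov transition matrices of \eqref{eq:linear}. A confining potential relaxes the tail condition \cite{ST}, but \eqref{eq:model} has no such force. Lear, Reynolds and Shvydkoy \cite{LRS} prove flocking under Rayleigh friction for velocities in a sector and a fat-tailed kernel.

For networks without positions, logarithmic norm criteria in arbitrary norms appear in \cite{AS}. The comparison of a consensus rate with a Lyapunov exponent is the master stability principle \cite{PC}. Lu, Atay and Jost \cite{LAJ} prove a rigorous version for time-varying networks in discrete time. The added term in Theorem \ref{thm:convex} adapts this principle to \eqref{eq:model}. Such linearization arguments give a neighborhood of synchrony that shrinks as the coupling weakens, so they do not yield our limit-cycle theorems. Stuart--Landau networks with fixed weights are treated in \cite{CH,PPR}.

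We borrow the functional of Ha and Liu \cite{HL} and the sorted sums of Hendrickx and Tsitsiklis \cite{HT}. Making a flow linear by an embedding is the Koopman point of view; see \cite{KR} for limit cycles. Our bound on the nonlinear error imitates the way a convex function bounds the quadratic variation of a martingale \cite{Emery}. We know of no earlier result in which an internal limit cycle removes the tail condition.

\section{Preliminaries}
\noindent{\it Notations:} Let $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. We fix an arbitrary norm $|\cdot|$ on $\mathbb R^r$, on which all constants may depend. Operator norms and Hilbert norms are written $\|\cdot\|$. The spread $S$ is defined for $n$-tuples in any normed space. The flow of $\dot z=g(t,z)$ from time $s$ to time $t$ is $\phi_{t,s}$, or $\phi_{t-s}$ if $g$ is autonomous, and $D$ is the derivative in $z$.

Weights are always nonnegative, measurable in $t$, continuous in $x$ and bounded on bounded sets. Kernels $\psi:[0,\infty)\to[0,\infty)$ are nonincreasing. Solutions are locally absolutely continuous, and our statements apply to every maximal solution. Along a solution we set
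\[
c_i=\sum_jw_{ij}(v_j-v_i),\qquad \beta_i=\sum_jw_{ij}|v_j-v_i|^2,\qquad X(t)=\max_{t_0\le u\le t}S(x(u)).
\]
Then $0\le\dot X\le S(v)$ almost everywhere.

\vspace{0.2cm}
\noindent{\it The Contraction Coefficient:} Given a path $x(\cdot)$, let $P(t,s)$ be the transition matrix of \eqref{eq:linear} with weights $w_{ij}(t,x(t))$. It is stochastic. It acts on the agent index, so it commutes with any linear map that is applied to all agents alike. Put
\[
\tau(t,s)=\frac12\max_{i,j}\sum_k|P_{ik}(t,s)-P_{jk}(t,s)|.
\]
The vector $\sum_k(P_{ik}-P_{jk})y_k$ is a difference of two convex combinations of the $y_k$, multiplied by a factor in $[0,\tau]$. Hence, in any normed space,
\begin{equation}\label{eq:cc}
S\big(P(t,s)y\big)\le\tau(t,s)S(y).
\end{equation}
For scalar $y$ the constant $\tau$ is the best possible, and so $\tau$ is submultiplicative \cite{Seneta}.

\section{Networks of Cucker--Smale Type with Internal Dynamics}
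Our connectivity hypothesis refers only to the linear protocol.

\begin{assum}\label{as:net}
There are $B\ge1$ and a nonincreasing $\lambda:[0,\infty)\to[0,\infty)$ such that, along every continuous path $x(\cdot)$ and for all $s\le t$,
\[
\tau(t,s)\le B\exp\Big(-\int_s^t\lambda\big(\max_{[s,u]}S(x)\big)\,du\Big).
\]
\end{assum}

\begin{rem}\label{rem:net}
The assumption holds in the following cases.

(a) If $w_{ij}\ge\psi(S(x))$ for all $i\ne j$, take $\lambda=n\psi$ and $B=1$. Indeed, if $u_i$ is a largest and $u_j$ a smallest component in \eqref{eq:linear}, then $\dot u_i-\dot u_j\le\psi\sum_k[(u_k-u_i)-(u_k-u_j)]=-n\psi S(u)$.

(b) If $w_{ij}=a_{ij}\psi(S(x))$ for a fixed digraph with a spanning tree, then $P$ is a matrix exponential. With a suitable $B$ we may take $\lambda=\mu\psi$, for any $\mu>0$ below the real parts of all nonzero Laplacian eigenvalues.

(c) Suppose that $\sum_jw_{ij}\le\bar w$, and that $w_{ij}\ge\psi(S(x))$ whenever $j$ is the parent of $i$ in a fixed spanning tree of depth $m$. Take $\lambda=e^{-\bar w}\min\{1,\psi\}^m/m!$ and $B=e$; compare \cite{DQ}. On a unit time interval with $S(x)\le\rho$, the paths of the tree make every entry in the root's column of $P$ at least $\lambda(\rho)$, so $\tau\le1-\lambda(\rho)$. Multiply these bounds, using that $\lambda$ is nonincreasing and at most $1$.
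\end{rem}

Along a solution put $\Gamma(t)=\int_{t_0}^t\lambda(X(u))\,du$. Assumption \ref{as:net} gives
\begin{equation}\label{eq:tau}
\tau(t,s)\le Be^{\Gamma(s)-\Gamma(t)}.
\end{equation}
The next lemma is the argument of \cite{HL} in the form that we need. All lemmas are proved in the Appendix.

\begin{lem}\label{lem:HL}
Let $\kappa\in\mathbb R$ and $V_0\ge0$. Suppose that a global solution satisfies $S(v(t))\le V(t):=V_0e^{\kappa(t-t_0)-\Gamma(t)}$ whenever $\lambda(X(t))>\kappa$. Then, at those times,
\[
V(t)+\int_{S(x^0)}^{X(t)}(\lambda-\kappa)\,d\rho\le V_0 .
\]
If moreover $V_0<\int_{S(x^0)}^\infty(\lambda-\kappa)_+\,d\rho$, the solution flocks exponentially.
\end{lem}

\subsection{Synchronization in a Convex Invariant Region}

\begin{assum}\label{as:convex}
The functions $g$ and $Dg$ are continuous on $\mathbb R\times\mathbb R^r$. The set $U$ is compact, convex and forward invariant, and has nonempty interior. On $\mathbb R\times U$ the Jacobian $Dg$ is bounded and has a modulus of continuity in $z$ that does not depend on $t$.
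\end{assum}

The last requirement is automatic if $g$ is autonomous or periodic in $t$. Define
\[
K_B=\inf_{\alpha\ge0}\Big\{B\sup_{t\in\mathbb R,\,z\in U}\|Dg(t,z)+\alpha I\|-\alpha\Big\},\qquad
\Lambda=\lim_{T\to\infty}\frac1T\log\sup_{s\in\mathbb R,\,z\in U}\|D\phi_{s+T,s}(z)\|.
\]
As $\alpha\to\infty$, $\|J+\alpha I\|-\alpha$ decreases to the logarithmic norm of the matrix $J$, uniformly on compact sets by Dini's theorem. So for $B=1$ and the maximum norm we recover the constant $K_1$ of Theorem \ref{thm:old}. The \emph{upper Lyapunov exponent} $\Lambda$ exists by submultiplicativity. It does not depend on the norm, and $\Lambda\le K_1\le K_B$.

\begin{thm}\label{thm:convex}
Let Assumptions \ref{as:net} and \ref{as:convex} hold, and let $K>\Lambda$. There are $\delta_K,C_K>0$, depending only on $g,U,K,B$, with the following property. Let all $v_i^0$ lie in $U$, and let $d\ge S(x^0)$ be a number such that $\lambda>K_B$ on $[S(x^0),d)$. If
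\begin{equation}\label{eq:new}
BS(v^0)<\int_{S(x^0)}^d(\lambda-K_B)\,d\rho+\min\Big\{\delta_K,\ \frac1{C_K}\int_d^\infty(\lambda-K)_+\,d\rho\Big\},
\end{equation}
then the solution of \eqref{eq:model} flocks exponentially.
\end{thm}

In the case of Remark \ref{rem:net}(a), the first integral alone recovers \eqref{eq:old}. The choice $d=S(x^0)$ is always allowed. It gives a criterion when $\Lambda<n\psi\le K_1$, where \eqref{eq:old} admits no data. The proof uses one estimate for large spreads and one for small spreads.

\begin{lem}\label{lem:convex}
Let Assumptions \ref{as:net} and \ref{as:convex} hold, let $K>\Lambda$, and let all $v_i^0$ lie in $U$.
\begin{enumerate}
\item[(a)] The solution is global and all $v_i(t)$ stay in $U$. This holds for arbitrary weights.
\item[(b)] $S(v(t))\le Be^{K_B(t-t_0)-\Gamma(t)}S(v^0)$ for all $t\ge t_0$.
\item[(c)] There are $\delta_K,C_K>0$, depending only on $g,U,K,B$, such that $S(v^0)\le\delta_K$ implies $S(v(t))\le C_Ke^{K(t-t_0)-\Gamma(t)}S(v^0)$ whenever $\lambda(X(t))>K$.
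\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
If $d>S(x^0)$, decrease $d$ slightly, so that $\lambda(d)>K_B$ and \eqref{eq:new} still holds. If $X(t)<d$ for all $t$, Lemma \ref{lem:convex}(b) gives exponential flocking. Otherwise let $t_1$ be the first time at which $X=d$. Then $S(x(t_1))=d$ and
\[
S(v(t_1))\le BS(v^0)-\int_{S(x^0)}^d(\lambda-K_B)\,d\rho .
\]
This is trivial if $t_1=t_0$, and otherwise follows from Lemmas \ref{lem:HL} and \ref{lem:convex}(b). By \eqref{eq:new}, $S(v(t_1))<\delta_K$ and $C_KS(v(t_1))<\int_d^\infty(\lambda-K)_+$. Take $t_1$ as the new initial time, and apply Lemma \ref{lem:convex}(c) and then Lemma \ref{lem:HL} with $\kappa=K$.
\end{proof}

\begin{rem}
Estimate (c) is false for every $K<\Lambda$. Take two agents with $w_{12}=w_{21}=b/2$, where $b>K_+$. Start them at time $s$ with velocities $z$ and $z+\sigma\xi$, where $z$ is interior to $U$. As $\sigma\to0$,
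\[
v_2(s+T)-v_1(s+T)=\sigma e^{-bT}D\phi_{s+T,s}(z)\xi+o(\sigma).
\]
Thus (c) forces $\|D\phi_{s+T,s}\|\le C_Ke^{KT}$ on $U$, and so $\Lambda\le K$.
\end{rem}

\subsection{Synchronization to a Limit Cycle}

\begin{assum}\label{as:cycle}
The law $g=g(z)$ is of class $C^3$ on $\mathbb R^r$. It has a nonconstant periodic orbit $\gamma$ of period $p$, with $r-1$ Floquet multipliers in the open unit disc. The set $U$ is a compact subset of the basin of attraction of $\gamma$.
\end{assum}

Here $U$ need not be convex or invariant. On any compact convex invariant set containing $\gamma$ we have $K_1>0$, whatever the norm. Otherwise the flow on that set would be nonexpansive. The basin would then be relatively closed as well as open, and would contain the whole set. But the set contains an equilibrium by Brouwer's theorem. Theorem \ref{thm:old} therefore says nothing about such laws at weak coupling.

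\begin{thm}\label{thm:cycle}
Let Assumptions \ref{as:net} and \ref{as:cycle} hold. There are $\delta>0$, depending only on $g$ and $U$, and $C>0$, depending only on $g,U,B$, such that the following holds. If $v_1^0\in U$ and $S(v^0)\le\delta$, then the solution of \eqref{eq:model} is global and
\begin{equation}\label{eq:rate}
S(v(t))\le Ce^{-\Gamma(t)}S(v^0),\qquad t\ge t_0 .
\end{equation}
It flocks exponentially if, in addition,
\begin{equation}\label{eq:tail}
CS(v^0)<\int_{S(x^0)}^\infty\lambda(\rho)\,d\rho .
\end{equation}
\end{thm}

A weak network takes arbitrarily long to contract, so nonlinear errors must be controlled over unbounded time intervals. We first pass to coordinates in which the internal law is linear and nonexpansive.

\begin{lem}\label{lem:embed}
Under Assumption \ref{as:cycle} there are a bounded, open, forward invariant set $N$, constants $\epsilon_0>0$ and $M\ge1$, a strongly continuous semigroup $A_t$ of linear contractions on a real Hilbert space $\mathcal H$, and a $C^2$ map $F:N\to\mathcal H$, such that for all $t\ge0$:
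\begin{enumerate}
\item[(a)] $N$ contains the closed ball of radius $\epsilon_0$ about $\phi_t(z)$, for each $z\in U$;
\item[(b)] $F\circ\phi_t=A_tF$, and $\|F(y)-F(z)\|\ge|y-z|$ for $y,z\in N$;
\item[(c)] $DF$, $D^2F$ and $D\phi_t$ have norm at most $M$ on $N$;
\item[(d)] the map $G_t=\int_0^t\phi_u\,du$ satisfies $\|DG_t\|\le M$ on $N$.
\end{enumerate}
\end{lem}

From now on
\[
\delta=\min\Big\{\frac{\epsilon_0}{2M},\ \frac1{16M^4}\Big\},\qquad Y_i=F(v_i).
\]
In the variables $Y_i$ the coupling is no longer linear. However, the error that it creates is paid for by the dissipation that it causes.

\begin{lem}\label{lem:key}
Let Assumption \ref{as:cycle} hold, let $v_1^0\in U$ and $S(v^0)\le\delta$, and let $n$ and the weights be arbitrary. Then the solution is global, the convex hull of the velocities stays in $N$, and $S(v(t))\le2MS(v^0)\le1/(8M^3)$. For $t\ge s\ge t_0$,
\begin{equation}\label{eq:duhamel}
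Y(t)=A_{t-s}P(t,s)Y(s)+\int_s^tA_{t-u}P(t,u)e(u)\,du,\qquad \|e_i\|\le\frac M2\beta_i,
\end{equation}
and each of the $n$ components of the integral has norm at most $M^3S(v(s))^2$. The functions $q_i(t)=\|Y_i(t)-A_{t-s}Y_1(s)\|^2$ satisfy
\begin{equation}\label{eq:q}
\dot q_i\le\sum_jw_{ij}(q_j-q_i)-\tfrac12\beta_i,\qquad q_i(s)\le M^2S(v(s))^2 .
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
We have $S(v)\le S(Y)\le MS(v)$. Lemma \ref{lem:key} and \eqref{eq:cc} give, for all $t\ge s\ge t_0$,
\begin{equation}\label{eq:step}
S(v(t))\le M\tau(t,s)S(v(s))+2M^3S(v(s))^2\le\Big(M\tau(t,s)+\frac14\Big)S(v(s)).
\end{equation}
For each integer $k\ge0$ attained by $\Gamma$, let $t_k$ be the first time at which $\Gamma=k$, and put $s_k=S(v(t_k))$. Let $\nu=\lceil\log(4MB)\rceil$. By \eqref{eq:tau} and \eqref{eq:step}, $s_{k+\nu}\le s_k/2$. Since $s_k\le1/(8M^3)$, it follows that $\sum_ks_k\le\nu/(4M^3)$.

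Now use \eqref{eq:duhamel} between $t_0$ and $t_m$, and split the integral at the times $t_k$. The piece over $[t_k,t_{k+1}]$ is the image under $A_{t_m-t_{k+1}}P(t_m,t_{k+1})$ of a tuple with spread at most $2M^3s_k^2$. With $a_k=e^ks_k$, \eqref{eq:tau} therefore gives
\[
a_m\le MBs_0+2eBM^3\sum_{k<m}s_ka_k .
\]
The discrete Gronwall inequality yields $a_m\le MBe^{eB\nu/2}s_0$. For a general $t$ put $m=\lfloor\Gamma(t)\rfloor$. Then $S(v(t))\le2Ms_m$ by \eqref{eq:step}, which proves \eqref{eq:rate} with $C=2M^2Be^{1+eB\nu/2}$. The last claim is Lemma \ref{lem:HL} with $\kappa=0$.
\end{proof}

\subsection{Flocking without a Tail Condition}
Uncoupled agents on $\gamma$ have the same mean velocity, whatever their phases. Lasting relative drift can thus come only from the coupling itself. The following reciprocity condition from \cite{HT} limits how much drift the coupling can produce.

\begin{assum}[Cut-balance]\label{as:cut}
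There is $a\ge1$ such that, for all $t$, $x$ and $I\subset[n]$,
\[
\sum_{i\in I,\,j\notin I}w_{ij}\le a\sum_{i\in I,\,j\notin I}w_{ji}.
\]
\end{assum}

This holds if $w_{ij}\le aw_{ji}$ for all pairs. It holds with $a=1$ for $w_{ij}=\psi(|x_i-x_j|)$, and with $a=n$ for the asymmetric weights $\psi(|x_i-x_j|)/\sum_{k=1}^n\psi(|x_i-x_k|)$ of \cite{MT}. Put $R=(2a+1)^n$.

\begin{thm}\label{thm:tailfree}
Let Assumptions \ref{as:cycle} and \ref{as:cut} hold. Let $v_1^0\in U$ and $S(v^0)\le\delta$, with the same $\delta$ as in Theorem \ref{thm:cycle}. Then, for all $i,j$ and $t\ge t_0$,
\begin{equation}\label{eq:rigid}
\big|(x_i(t)-x_j(t))-(x_i^0-x_j^0)\big|\le3M^2R^2S(v^0).
\end{equation}
If Assumption \ref{as:net} also holds, then
\[
S(v(t))\le Ce^{-\lambda(d)(t-t_0)}S(v^0),\qquad d=S(x^0)+3M^2R^2S(v^0).
\]
In particular, if $\lambda$ is positive everywhere, the solution flocks exponentially for every $x^0$.
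\end{thm}

Thus the weights $(1+|x_i-x_j|^2)^{-b}$, for any $b>0$, and $e^{-|x_i-x_j|}$ produce flocking from all initial positions, with one and the same bound on $S(v^0)$. The proof needs a quantitative form of \cite[Theorem 1(b)]{HT} that allows a forcing term.

\begin{lem}\label{lem:HT}
Let the weights $w_{ij}(t)$ satisfy Assumption \ref{as:cut}, and let real functions $u_i$ solve $\dot u_i=\sum_jw_{ij}(u_j-u_i)+f_i$ on $[s,\infty)$.
\begin{enumerate}
\item[(a)] If all $u_i\ge0$ and all $f_i\le0$, then $\int_s^\infty\big(\sum_{i,j}w_{ij}|u_i-u_j|+\sum_i|f_i|\big)\,dt\le R\max_iu_i(s)$.
\item[(b)] If $u$ is bounded and $f$ is integrable, then $\sum_{i,j}w_{ij}|u_i-u_j|$ is integrable.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:tailfree}]
Write $\sigma=S(v^0)$. We proceed in three steps.

\noindent\textit{a) Total dissipation:} Apply Lemma \ref{lem:HT}(a) to \eqref{eq:q} with $s=t_0$. This gives
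\begin{equation}\label{eq:diss}
\int_{t_0}^\infty\sum_k\beta_k\,dt\le2RM^2\sigma^2 .
\end{equation}

\noindent\textit{b) Total coupling force:} Let $\pi_{ijk}(t,u)=|P_{ik}(t,u)-P_{jk}(t,u)|$. As a function of $t$, column $k$ of $P(t,u)$ is a nonnegative solution of \eqref{eq:linear} with initial maximum $1$. By Lemma \ref{lem:HT}(a),
\begin{equation}\label{eq:col}
\int_u^\infty\sum_{i,j}w_{ij}\,\pi_{ijk}(t,u)\,dt\le R\qquad\text{for all }k\text{ and }u .
\end{equation}
Subtract components $i$ and $j$ of \eqref{eq:duhamel} with $s=t_0$. The rows of $P$ have equal sums, so $Y_k(t_0)$ may be replaced by $Y_k(t_0)-Y_1(t_0)$. Hence
\[
|v_i(t)-v_j(t)|\le M\sigma\sum_k\pi_{ijk}(t,t_0)+\frac M2\int_{t_0}^t\sum_k\pi_{ijk}(t,u)\beta_k(u)\,du .
\]
Multiply by $w_{ij}$, sum over $i,j$ and integrate in $t$. Tonelli's theorem, \eqref{eq:diss} and \eqref{eq:col} give
\begin{equation}\label{eq:flux}
\int_{t_0}^\infty\sum_i|c_i|\,dt\le\int_{t_0}^\infty\sum_{i,j}w_{ij}|v_i-v_j|\,dt\le nMR\sigma+M^3R^2\sigma^2\le2MR^2\sigma,
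\end{equation}
where we used $n\le R$ and $M^2\sigma\le1$.

\noindent\textit{c) Bounded drift:} Since $D\phi_u(z)g(z)=g(\phi_u(z))$, we have $DG_T(z)g(z)=\phi_T(z)-z$. For fixed $t$ it follows that
\[
\frac{d}{ds}\big[x_i(s)+G_{t-s}(v_i(s))\big]=DG_{t-s}(v_i(s))\,c_i(s).
\]
Therefore
\[
x_i(t)=x_i^0+G_{t-t_0}(v_i^0)+\int_{t_0}^tDG_{t-s}(v_i(s))\,c_i(s)\,ds .
\]
By Lemma \ref{lem:embed}(d) and \eqref{eq:flux}, the left side of \eqref{eq:rigid} is at most $M\sigma+2M^2R^2\sigma$. This proves \eqref{eq:rigid}, and so $X(t)\le d$ for all $t$. The velocity estimate now follows from \eqref{eq:rate}.
\end{proof}

Without reciprocity, an agent can gain ground in every period by following whichever of two others is moving faster in a chosen direction. The next theorem uses this to show that \eqref{eq:tail} is optimal up to the value of $C$.

\begin{thm}\label{thm:sharp}
Let $g$ satisfy Assumption \ref{as:cycle}. There are $c,\sigma_0>0$, depending only on $g$, with the following property. Let $0<\sigma\le\sigma_0$ and $d\ge0$, and let $\psi$ be a continuous kernel with $\int_d^\infty\psi\le c\sigma$. Then for $n=3$ there are bounded continuous weights $w_{ij}\ge\psi(S(x))$, and data with $v_1^0\in\gamma$, $S(v^0)\le\sigma$ and $S(x^0)=d$, for which $S(x(t))\to\infty$.
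\end{thm}

\begin{proof}
Take $U=\gamma$ and $\sigma_0\le\delta$. Let $z_2(t)$ be a solution of $\dot z=g(z)$ on $\gamma$, and put $z_1(t)=z_2(t+h)$ with $h=\sigma/\max_\gamma|g|$. Then $|z_1-z_2|\le\sigma$. Fix a linear functional $\ell$ of norm one such that $\ell\circ g$ does not vanish identically on $\gamma$, and set
\[
f=\ell(z_1-z_2)=h\,\ell(g(z_2))+O(h^2),\qquad \chi=\frac12+\frac{f}{2\max|f|}\in[0,1].
\]
The function $f$ is periodic with mean zero. So the mean $m$ of $\chi f$ equals the mean of $f^2/(2\max|f|)$. For small $\sigma_0$ we get $m\ge c_0\sigma$, with $c_0>0$ depending only on $g$. Shift the time origin to a minimum point of the periodic function $\int_0^t(\chi f-m)$. Then $\int_0^t\chi f\ge mt$ for $t\ge0$.

For a constant $b>0$ to be chosen, let
\[
w_{31}=\psi(S(x))+b\chi(t),\qquad w_{32}=\psi(S(x))+b(1-\chi(t)),
\]
and let all other weights equal $\psi(S(x))$. Put $y=v_3-\chi v_1-(1-\chi)v_2$. At $t_0=0$ choose $v_1^0=z_1(0)$, $v_2^0=z_2(0)$, and $v_3^0$ so that $y(0)=0$. Choose $x_1^0=x_2^0=0$ and $x_3^0$ with $|x_3^0|=\ell(x_3^0)=d$.

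By Lemma \ref{lem:key}, for every $b$ the velocities stay in $N$ and $S(v)\le2M\sigma$. Hence $\dot y+by$ is bounded independently of $t$ and $b$. We fix $b$ so large that $|y|\le m/4$ for all $t\ge0$.

Let $\Theta(t)=\int_0^t\psi(S(x(s)))\,ds$. For $k=1,2$ we have $\frac d{ds}\phi_{t-s}(v_k(s))=D\phi_{t-s}(v_k)c_k$ and $|c_k|\le4M\sigma\psi(S(x))$. Thus $|v_k-z_k|\le4M^2\sigma\Theta$. As long as $\Theta\le c_0/(32M^2)$,
\[
\ell(v_3-v_2)=\ell(y)+\chi\,\ell(v_1-v_2)\ge\chi f-\frac m4-8M^2\sigma\Theta\ge\chi f-\frac m2 .
\]
On that time interval $S(x(t))\ge\ell(x_3-x_2)\ge d+mt/2$, and so $\Theta\le\frac2m\int_d^\infty\psi\le2c/c_0$. If $c<c_0^2/(64M^2)$, then $\Theta$ never reaches $c_0/(32M^2)$. Hence $S(x(t))\ge d+mt/2$ for all $t\ge0$.
\end{proof}

\section{Examples}
\subsection{A Scalar Network}
The first example of \cite{SPBM} is $g(t,z)=\cos(t)(z-1)(z-2)$ on $U=[1,2]$. Here $K_1=1$, and the value $0.462$ is used in \cite{SPBM} for particular initial velocities. The flow over any time interval of length $2\pi$ is the identity, so $\Lambda=0$. Let $w_{ij}\ge\psi(S(x))>0$, and apply Theorem \ref{thm:convex} with $d=S(x^0)$ and $0<K<n\psi(d+1)$. For every $x^0$, all data in $U$ with a small enough velocity spread flock exponentially.

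\subsection{Self-Propelled Agents That Turn}
Identify $\mathbb R^2$ with $\mathbb C$ and take the Stuart--Landau law
\begin{equation}\label{eq:SL}
g(z)=(1+\mathrm i\omega-|z|^2)z,\qquad\omega\ne0 .
\end{equation}
The unit circle is a hyperbolic limit cycle with basin $\mathbb C\setminus\{0\}$. Every compact convex invariant set contains the origin, so $K_1\ge1$, and \eqref{eq:old} requires $n\psi(S(x^0))>1$. For this law Theorem \ref{thm:tailfree} extends to large velocity spreads. The use of sectors follows \cite{LRS}, where $\omega=0$.

\begin{prop}
Let $g$ be given by \eqref{eq:SL}. Let the weights satisfy Assumption \ref{as:cut} and $w_{ij}\ge\psi(S(x))$ for all $i\ne j$, with a positive kernel $\psi$. If all $v_i^0$ lie in an open half-plane bounded by a line through $0$, the solution flocks exponentially for every $x^0$.
\end{prop}

\begin{proof}
Put $u_i=e^{-\mathrm i(\omega t+\theta)}v_i$, with $\theta$ chosen so that $\operatorname{Re}u_i(t_0)>0$ for all $i$. The $u_i$ solve the velocity equation with $\omega=0$ and the weights $w_{ij}(t,x(t))$. Initially they lie in a set
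\[
Q=\{u:\ |\arg u|\le\alpha,\ \operatorname{Re}u\ge\epsilon,\ |u|\le1/\epsilon\},\qquad 0<\alpha<\pi/2,\quad 0<\epsilon<\cos\alpha .
\]
This set is compact and convex, and it is invariant under radial motion toward the unit circle. By Lemma \ref{lem:convex}(a), the $u_i$ stay in $Q$.

The slopes $s_i=\operatorname{Im}u_i/\operatorname{Re}u_i$ solve \eqref{eq:linear} with weights $w_{ij}\operatorname{Re}u_j/\operatorname{Re}u_i$. These are at least $\epsilon^2w_{ij}$ and are cut-balanced with constant $a\epsilon^{-4}$. The angles $\theta_i=\arg u_i$ satisfy $|\theta_i-\theta_j|\le|s_i-s_j|$. So $\sum_{i,j}w_{ij}|\theta_i-\theta_j|$ is integrable by Lemma \ref{lem:HT}(b). Next, $y_i=|u_i|-1$ satisfies
\[
\dot y_i=\sum_jw_{ij}(y_j-y_i)-|u_i|(1+|u_i|)y_i-\sum_jw_{ij}|u_j|\big(1-\cos(\theta_j-\theta_i)\big).
\]
The last sum is integrable and $|u_i|\ge\epsilon$. Hence $\frac d{dt}\max_i|y_i|+\epsilon\max_i|y_i|$ is bounded above by an integrable function, and all $y_i$ are integrable. By Lemma \ref{lem:HT}(b) again, so is $\sum_{i,j}w_{ij}|y_i-y_j|$.

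It follows that $\sum_{i,j}w_{ij}|v_i-v_j|$ and all $\dot u_i$ are integrable. Integration by parts in $x_i(t)-x_i^0=\int_{t_0}^te^{\mathrm i(\omega s+\theta)}u_i(s)\,ds$ shows that the positions are bounded. The weights are then bounded below by a positive constant, so $S(v)$ is integrable. At some time it is below the number $\delta$ belonging to $U=\{\epsilon\le|z|\le1/\epsilon\}$. Apply Theorem \ref{thm:tailfree} from that time on.
\end{proof}

A closed half-plane is not enough. For two agents with $w_{12}=w_{21}=b/2$ and $0<b<1$, the velocities $v_1=-v_2=\sqrt{1-b}\,e^{\mathrm i\omega t}$ solve \eqref{eq:model} and never align. The same example shows that the bound on $S(v^0)$ cannot be omitted from Theorems \ref{thm:cycle} and \ref{thm:tailfree}.

\section{Discussion}
In Theorem \ref{thm:old} an oscillating internal law appears only as a disturbance that the coupling must overcome. Near a limit cycle the picture is different. The law imposes no threshold on the coupling strength, and under cut-balance it holds the flock together where alignment alone would not.

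\subsection{Other Internal Laws}
Theorems \ref{thm:cycle} and \ref{thm:tailfree} use the limit cycle only through Lemma \ref{lem:embed}. They therefore hold for every autonomous $C^3$ law with such an embedding. Products of limit-cycle laws are an example, since direct sums of embeddings can be used. Part (d) of the lemma is the property that removes the tail condition. It fails for $g=0$, where $DG_t=tI$.

\subsection{The Size of the Constants}
We have not tried to optimize or evaluate $\delta$ and $C$. Although $\delta$ is independent of $n$, the displacement bound \eqref{eq:rigid} grows exponentially with $n$, and we do not know its true order.

\subsection{Connection Topologies}
Theorem \ref{thm:sharp} uses an agent that listens strongly to distant agents. It does not decide whether a tail condition is needed for weights $a_{ij}\psi(|x_i-x_j|)$ on a fixed rooted digraph that is not cut-balanced. We leave this question open.

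\appendix
\begin{proof}[Proof of Lemma \ref{lem:HL}]
If $\lambda(X(t))>\kappa$, then $\lambda(X)>\kappa$ on all of $[t_0,t]$. There $0\le\dot X\le V$ and $\dot V=-(\lambda(X)-\kappa)V$. Hence
\[
\int_{S(x^0)}^{X(t)}(\lambda-\kappa)\,d\rho=\int_{t_0}^t(\lambda(X)-\kappa)\dot X\,du\le V_0-V(t).
\]
Under the additional hypothesis there is $d>S(x^0)$ with $\lambda(d)>\kappa$ and $V_0<\int_{S(x^0)}^d(\lambda-\kappa)$. The continuous function $X$ cannot take the value $d$. So $X<d$ and $S(v(t))\le V_0e^{-(\lambda(d)-\kappa)(t-t_0)}$ for all $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
(a) Let $f_i$ be the Euclidean distance from $v_i$ to $U$, and let $p_i$ be the nearest point of $U$. Then $\frac d{dt}f_i^2=2\langle v_i-p_i,\dot v_i\rangle$. Invariance gives $\langle v_i-p_i,g(t,p_i)\rangle\le0$, and convexity gives $\langle v_i-p_i,v_j-v_i\rangle\le f_i(f_j-f_i)$. On any compact interval of existence, $\frac d{dt}\max_if_i^2$ is therefore at most a constant times $\max_if_i^2$. So all $f_i$ vanish. The velocities are bounded, and the solution is global.

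(b) Fix $\alpha\ge0$, and put $h_i=g(t,v_i)+\alpha v_i$ and $L_\alpha=\sup_{\mathbb R\times U}\|Dg+\alpha I\|$. As $U$ is convex, $S(h)\le L_\alpha S(v)$. Also
\[
v(t)=e^{-\alpha(t-t_0)}P(t,t_0)v^0+\int_{t_0}^te^{-\alpha(t-u)}P(t,u)h(u)\,du .
\]
By \eqref{eq:cc} and \eqref{eq:tau}, the function $f(t)=e^{\alpha(t-t_0)+\Gamma(t)}S(v(t))$ satisfies $f(t)\le BS(v^0)+BL_\alpha\int_{t_0}^tf$. Apply Gronwall's inequality and take the infimum over $\alpha$.

(c) Let $\eta=(K-\Lambda)/3$. Choose $C_K\ge B$ with $B\|D\phi_{t,s}\|\le C_Ke^{(K-2\eta)(t-s)}$ on $U$ for all $t\ge s$. Choose $T>0$ with $C_Ke^{-\eta T}\le1$. Let $\varpi$ be a nondecreasing modulus of continuity of $Dg$ in $z$, and choose $\delta_K$ with $C_K\varpi(e^{L_0T}\delta_K)\le\eta$.

Suppose that $S(v(s))\le\delta_K$, and let $t\in[s,s+T]$. Put $z(t)=\phi_{t,s}(v_1(s))$ and $\xi_i=v_i-z$. Variation of constants with the stochastic matrix $P$ and Gronwall's inequality give $\max_i|\xi_i|\le e^{L_0T}\delta_K$. The remainders $h_i=g(t,v_i)-g(t,z)-Dg(t,z)\xi_i$ thus satisfy $S(h)\le(\eta/C_K)S(v)$. With $\Phi(t,u)=D\phi_{t,u}(z(u))$,
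\[
\xi(t)=\Phi(t,s)P(t,s)\xi(s)+\int_s^t\Phi(t,u)P(t,u)h(u)\,du .
\]
Taking spreads and applying Gronwall's inequality as in (b), we get
\[
S(v(t))\le C_Ke^{-\eta(t-s)}\,e^{K(t-s)+\Gamma(s)-\Gamma(t)}S(v(s)).
\]
At $t=s+T$ the prefactor $C_Ke^{-\eta T}$ is at most $1$. So is the second exponential, as long as $\lambda(X)>K$. We can therefore apply the estimate successively with $s=t_0,t_0+T,\dots$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
We use the asymptotic phase theorem \cite[Ch.~IX, Theorem 11.1]{Hartman}. Under Assumption \ref{as:cycle}, it gives $\mu,L>0$ such that each $z$ in a neighborhood of $\gamma$ has a point $\Pi(z)\in\gamma$ with $|\phi_t(z)-\phi_t(\Pi(z))|\le Le^{-\mu t}$ for $t\ge0$. By compactness the same holds on each compact subset $Q$ of the basin, with $L$ depending on $Q$. Thus $Q^+=\gamma\cup\bigcup_{t\ge0}\phi_t(Q)$ is a compact subset of the basin. Also $\Pi=\lim_k\phi_{kp}$, so $\Pi$ commutes with the flow. All bounds below are uniform on compact subsets of the basin.

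The transition matrices of the variational equation along $\gamma$ are bounded in forward time, by Floquet theory. The coefficients of the variational equations along $\phi_t(z)$ and $\phi_t(\Pi(z))$ differ by $O(e^{-\mu t})$. Gronwall's inequality gives $D\phi_t=O(1)$. Applied on $Q^+$, this bounds all transition matrices $D\phi_{t-u}(\phi_u(z))$ with $z\in Q$. Variation of constants in the higher variational equations then gives $D^2\phi_t=O(1+t)$ and $D^3\phi_t=O((1+t)^2)$.

The map $h_t=\phi_{t+p}-\phi_t$ is therefore $O(e^{-\mu t})$ in $C^0$ and $O((1+t)^2)$ in $C^3$. On balls of a fixed small radius we have the interpolation inequality $\|h\|_{C^2}\le\mathrm{const}\cdot\|h\|_{C^0}^{1/3}\|h\|_{C^3}^{2/3}$. So $h_t=O(e^{-\mu t/4})$ in $C^2$. Consequently
\[
\Delta_t:=\phi_t-\phi_t\circ\Pi=-\sum_{k\ge0}h_{t+kp}
\]
is of class $C^2$ and is $O(e^{-\mu t/4})$ in $C^2$. In particular $\Pi=\mathrm{id}-\Delta_0$ is of class $C^2$.

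Choose $\epsilon_0$ so that the closed $2\epsilon_0$-neighborhood of $U^+$ lies in the basin. Let $N$ be the forward orbit of the open $2\epsilon_0$-neighborhood. It is open, forward invariant and relatively compact in the basin, and (a) holds. Define
\[
\mathcal H=L^2(\mathbb R/p\mathbb Z;\mathbb R^r)\oplus L^2([0,\infty);\mathbb R^r),\qquad
F(z)=\kappa\,\big(u\mapsto\phi_u(\Pi(z)),\ u\mapsto\Delta_u(z)\big),
\]
where $\kappa>0$. Let $A_t$ replace $u$ by $u+t$ in both components. These shifts form a strongly continuous contraction semigroup, and $F\circ\phi_t=A_tF$. By dominated convergence, $F$ is $C^2$ with bounded first and second derivatives on $N$.

For $u\in[0,p]$ the two components of $F(z)$ add up to $\kappa\phi_u(z)$. Hence, with the Euclidean norm $|\cdot|_2$,
\[
\|F(y)-F(z)\|^2\ge\frac{\kappa^2}2\int_0^p|\phi_u(y)-\phi_u(z)|_2^2\,du\ge\frac{\kappa^2p}{2}e^{-2L'p}|y-z|_2^2,
\]
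where $L'$ is a Euclidean Lipschitz constant of $g$ on $N$. A large $\kappa$ gives (b), and then a large $M$ gives (c).

Finally, write $t=kp+t'$ with $k$ an integer and $0\le t'<p$. Then
\[
G_t(z)=k\int_0^p\phi_u(\Pi(z))\,du+\int_0^{t'}\phi_u(\Pi(z))\,du+\int_0^t\Delta_u(z)\,du .
\]
The first integral runs over a full period of $\gamma$ and does not depend on $z$. The other two have derivatives that are bounded uniformly in $t$. Enlarging $M$ gives (d).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Fix $s$, and let $z(t)=\phi_{t-s}(v_1(s))$ and $Z=F(z)$, so that $q_i=\|Y_i-Z\|^2$. Consider a time interval starting at $s$ on which the convex hull of the velocities lies in $N$ and all $\sqrt{q_i}\le1/(2M)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
DF(v_i)c_i=\sum_jw_{ij}(Y_j-Y_i)+e_i,\qquad\|e_i\|\le\frac M2\beta_i .
\end{equation}
We have
\[
\dot q_i=2\big\langle Y_i-Z,\ DF(v_i)g(v_i)-DF(z)g(z)\big\rangle+2\big\langle Y_i-Z,\ DF(v_i)c_i\big\rangle .
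\]
The first term is the right derivative at $h=0$ of $\|F(\phi_h(v_i))-F(\phi_h(z))\|^2=\|A_h(Y_i-Z)\|^2$, so it is nonpositive. In the second, use \eqref{eq:taylor} and
\[
2\langle Y_i-Z,Y_j-Y_i\rangle=q_j-q_i-\|Y_j-Y_i\|^2\le q_j-q_i-|v_j-v_i|^2 .
\]
We obtain $\dot q_i\le\sum_jw_{ij}(q_j-q_i)-\beta_i+M\sqrt{q_i}\,\beta_i$, which gives \eqref{eq:q} on the interval. Since $P$ is nonnegative, it follows that, componentwise,
\begin{equation}\label{eq:qv}
q(t)+\frac12\int_s^tP(t,u)\beta(u)\,du\le P(t,s)q(s)\le M^2S(v(s))^2 .
\end{equation}

Take first $s=t_0$. By \eqref{eq:qv}, $|v_i-z|\le\sqrt{q_i}\le MS(v^0)$. This bound is strictly less than both $\epsilon_0$ and $1/(2M)$. By Lemma \ref{lem:embed}(a) and continuity, the two conditions defining the interval never fail. So the solution is global, the convex hull stays in $N$, and $S(v)\le2MS(v^0)\le1/(8M^3)$. For any later $s$ we have $MS(v(s))<1/(2M)$. The same continuity argument then gives \eqref{eq:q} and \eqref{eq:qv} for all $t\ge s$.

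Now fix $t$, and let $y_i(u)=A_{t-u}Y_i(u)=F(\phi_{t-u}(v_i(u)))$ for $u\in[s,t]$. By the chain rule and \eqref{eq:taylor},
\[
\dot y_i=D(F\circ\phi_{t-u})(v_i)\,c_i=A_{t-u}DF(v_i)c_i=\sum_jw_{ij}(y_j-y_i)+A_{t-u}e_i .
\]
Variation of constants gives \eqref{eq:duhamel}. By \eqref{eq:qv}, component $i$ of the integral there has norm at most $\frac M2\int_s^t(P(t,u)\beta(u))_i\,du\le M^3S(v(s))^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:HT}]
Following \cite{HT}, sort the components as $u_{(1)}\le\dots\le u_{(n)}$, and let $\Sigma=\sum_k\theta_ku_{(k)}$ with $\theta_k=(2a+1)^{k-1}$. Note that $\sum_k\theta_k\le R$. The functions $u_i$ and $u_{(k)}$ are locally absolutely continuous. At almost every time, any two of them with equal values have equal derivatives. At such a time relabel the agents so that $u_1\le\dots\le u_n$. Then
\[
\dot\Sigma=\sum_{m=1}^{n-1}(u_{m+1}-u_m)\sum_{i\le m<j}(\theta_iw_{ij}-\theta_jw_{ji})+\sum_i\theta_if_i .
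\]
Put $W_m=\sum_{i\le m<j}w_{ij}$ and $W_m'=\sum_{i\le m<j}w_{ji}$. Since $W_m\le aW_m'$, the inner sum is at most
\[
\theta_m\big(W_m-(2a+1)W_m'\big)\le-(W_m+W_m').
\]
Also $\sum_m(u_{m+1}-u_m)(W_m+W_m')=\sum_{i,j}w_{ij}|u_i-u_j|$. Hence
\[
\dot\Sigma\le-\sum_{i,j}w_{ij}|u_i-u_j|+\sum_i\theta_if_i .
\]
In case (a), the last sum is at most $-\sum_i|f_i|$, while $\Sigma\ge0$ and $\Sigma(s)\le R\max_iu_i(s)$. In case (b), it is at most $R\sum_i|f_i|$, and $\Sigma$ is bounded. Integration proves both claims.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} Z. Aminzare and E. D. Sontag. Some remarks on spatial uniformity of solutions of reaction-diffusion PDE's and a related synchronization problem for ODE's. arXiv:1312.7145.
\bibitem{CH} K.-W. Chen and T.-Y. Hsiao. Global complete synchronization in networks of identical Stuart--Landau oscillators. arXiv:2601.10234.
\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti. Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs. arXiv:2608.27263.
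\bibitem{Cotil} A. Cotil. Flocking of the Cucker--Smale and Motsch--Tadmor models on general weighted digraphs via a probabilistic method. arXiv:2202.04899.
\bibitem{CD} F. Cucker and J.-G. Dong. On flocks under switching directed interaction topologies. \emph{SIAM J. Appl. Math.}, 79:95--110, 2019.
\bibitem{CS} F. Cucker and S. Smale. Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control}, 52:852--862, 2007.
\bibitem{DS} H. Dietert and R. Shvydkoy. On Cucker--Smale dynamical systems with degenerate communication. arXiv:1903.00094.
\bibitem{DQ} J.-G. Dong and L. Qiu. Flocking of the Cucker--Smale model on general digraphs. \emph{IEEE Trans. Automat. Control}, 62:5234--5239, 2017.
\bibitem{Emery} M. \'Emery. \emph{Stochastic Calculus in Manifolds}. Springer, 1989.
\bibitem{HL} S.-Y. Ha and J.-G. Liu. A simple proof of the Cucker--Smale flocking dynamics and mean-field limit. \emph{Commun. Math. Sci.}, 7:297--325, 2009.
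\bibitem{Hartman} P. Hartman. \emph{Ordinary Differential Equations}. Second edition, SIAM, 2002.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control}, 58:214--218, 2013. Extended version: arXiv:1102.2361.
\bibitem{KR} M. D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. \emph{Physica D}, 425:132959, 2021.
\bibitem{LRS} D. Lear, D. N. Reynolds and R. Shvydkoy. Grassmannian reduction of Cucker--Smale systems and dynamical opinion games. \emph{Discrete Contin. Dyn. Syst.}, 41, 2021.
\bibitem{LAJ} W. Lu, F. M. Atay and J. Jost. Synchronization of discrete-time dynamical networks with time-varying couplings. \emph{SIAM J. Math. Anal.}, 39:1231--1259, 2007.
\bibitem{MT} S. Motsch and E. Tadmor. A new model for self-organized dynamics and its flocking behavior. \emph{J. Stat. Phys.}, 144:923--947, 2011.
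\bibitem{PC} L. M. Pecora and T. L. Carroll. Master stability functions for synchronized coupled systems. \emph{Phys. Rev. Lett.}, 80:2109--2112, 1998.
\bibitem{PPR} N. Pouradier Duteil, D. Poyato and D. N. Reynolds. Graph-induced rotational twisted states in systems of identical oscillators. arXiv:2607.11833.
\bibitem{Seneta} E. Seneta. \emph{Non-negative Matrices and Markov Chains}. Springer, 2006.
\bibitem{ST} R. Shu and E. Tadmor. Flocking hydrodynamics with external potentials. arXiv:1901.07099.
\bibitem{SPBM} C. Somarakis, E. Paraskevas, J. S. Baras and N. Motee. Convergence analysis of classes of asymmetric networks of Cucker--Smale type with deterministic perturbations. \emph{IEEE Trans. Control Netw. Syst.}, doi:10.1109/TCNS.2017.2765824. arXiv:1605.02411.
\end{thebibliography}
\end{document}
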